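\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Va}{V_{\mathrm{aux}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Exact Pruning Laws for Trained Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact formulas for the loss of a pruned model have been confined to linear and other solvable models, because they start from a description of what training converges to. We show that no such description is needed. Take a residual network of fixed depth, trained from Gaussian initialization on any data and for any length of time by a rotation-equivariant method such as SGD. We prove that magnitude pruning, at any sparsity, changes its loss exactly as an explicit shrinkage of the weights followed by explicit Gaussian noise would. The error is polynomially small in the width, and the trained weights need only have bounded spectral norm. The same law shows that the mask of a lottery ticket writes a definite multiple of the trained weights into the initialization. We also find the error of a pruned neuron after Hessian-based retraining in closed form. Finally, we give an i.i.d.\ initialization that trains like the Gaussian one over any fixed number of steps, and under which magnitude pruning to polylogarithmically many weights per neuron is asymptotically lossless.
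\end{abstract}

\section{Introduction}

Many weights of a trained neural network can be deleted at a modest cost in accuracy, and pruning is a standard step when memory or energy is scarce. The usual criteria are the magnitude of a weight \cite{han} and its magnitude adjusted by the curvature of the loss \cite{obd,obs}. The cost of a given amount of pruning is still found by experiment. Li, Sattar, Thrampoulidis and Oymak \cite{li} proposed a way to compute it for linear regression, by pruning a Gaussian auxiliary vector in place of the trained one. They asked whether equally sharp formulas exist for neural networks, and how a deep network should be initialized so that it prunes ideally.

Their method begins with the law of the trained weights, which is unknown for a deep network after long training. Our starting point is that little of this law is needed. A residual network computes the same function in every orthonormal basis of its residual stream, and SGD from a Gaussian initialization prefers no basis. Whatever has been learned is therefore stored in a uniformly random basis. We show that this randomness alone determines the effect of pruning.

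\medskip\noindent{\bf Contributions:} We address both questions of \cite{li}.

\smallskip\noindent$\bullet$ {\bf An exact law for trained networks:} Theorem \ref{thm main} shows that a pruned network has the loss of an \emph{auxiliary network}, whose weights are a linear shrinkage of the trained ones plus Gaussian noise. There is no model for the data, no limit on training time and no linearization. To our knowledge this is the first exact characterization of pruning for deep networks with learned features. When the neurons are incoherent, it implies that keeping the largest $50\%$ of the weights is equivalent to keeping a random $93\%$, whatever the task. It also identifies the function that a lottery ticket computes before retraining.

\smallskip\noindent$\bullet$ {\bf The value of the Hessian:} Theorem \ref{thm obs} gives the exact error of a pruned neuron after the Optimal Brain Surgeon update. Without the update, the error is governed by the mean eigenvalue of the Hessian. With it, the error is controlled by the tail of the spectrum alone.

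\smallskip\noindent$\bullet$ {\bf An initialization with lossless pruning:} Theorems \ref{thm switch} and \ref{thm train} construct an i.i.d.\ initialization of standard variance under which one round of magnitude pruning leaves polylogarithmically many weights per neuron and changes the hidden layers by $o(1)$ in spectral norm. The same mask applied to the \emph{untrained} hidden layers also reproduces the trained ones.

\subsection{Related work}

\noindent{\bf Analysis of pruning:} The formulas of \cite{li} were proved for linear Gaussian models by Chang, Li, Oymak and Thrampoulidis \cite{chang}, who also gave non-rigorous predictions for random features. Han and Xu \cite{hanxu} characterize the least-squares interpolator for general covariances. Girardin et al.\ \cite{girardin} derive scaling laws for spectral pruning of quadratic networks. For deep networks there are approximation and concentration guarantees \cite{arora,qian,berlyand,koyuncu}; in particular \cite{arora} bounds compression error through stability to noise. Layerwise Hessian updates are used in \cite{dong,sparsegpt}. Our formula for them reduces, when the mask is random, to the formula for random projections in \cite{derezinski}.

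\smallskip\noindent{\bf Rotations and Gaussian equivalence:} The symmetry of the residual stream, and the fact that Adam breaks it, are known \cite{elhage,slicegpt}. Random rotations are used in quantization \cite{quip,quarot}. Splitting a function of a Gaussian into a linear part and an uncorrelated remainder goes back to Bussgang \cite{bussgang}, and the compression of a single randomly rotated vector is well understood \cite{drive,kipnis}. Malinovskii et al.\ \cite{higgs} relate small quantization errors to the loss through a quadratic model. Our difficulty is that the pruning error is as large as the weights, all layers share one rotation, and the input to each layer depends on the errors of the earlier ones. We use a replacement argument in the spirit of \cite{hulu,chenlam,golikov}, carried out along the dependent columns of a Haar matrix. As in \cite{baizhou}, a column enters only through its covariance and the concentration of its quadratic forms.

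\smallskip\noindent{\bf Lottery tickets:} Frankle and Carbin \cite{frankle} found that a pruned network retrains well from its original initialization and poorly from a fresh one. Zhou et al.\ \cite{zhou} observed that the masked initialization already beats chance, and suggested that masking is a form of training. Our results make this suggestion quantitative. Accurate subnetworks of random networks were shown to exist in \cite{malach}. The proof of Theorem \ref{thm switch} borrows from one-bit matrix completion \cite{davenport}.

\smallskip
Section \ref{sec setup} defines the networks and the pruning operation. Section \ref{sec law} states the pruning law and its consequences, Section \ref{sec init} treats initialization, and Section \ref{sec conc} lists what remains open. All proofs are in the appendices.

\section{Problem Setup}\label{sec setup}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_\infty$ for the largest absolute entry. The entrywise product is $\odot$ and the all-ones vector is $\one$. The rows of $V$ and $W$ are $v_i$ and $w_i$. We assume $w_i\ne0$ and put $\hat w_i=w_i/\|w_i\|$.

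Our running example is the residual network of width $d$,
\begin{equation}\label{resnet}
h_0=W_{\rm in}^Tx,\qquad h_l=h_{l-1}+B_l^T\sigma(A_lh_{l-1})\quad(1\le l\le L),\qquad f_W(x)=W_{\rm out}h_L/\sqrt d,
\end{equation}
with inputs scaled so that $\|x\|\le\sqrt d$. All the matrices have $d$ columns, and we stack them into $W\in\R^{N\times d}$. With entries of order $d^{-1/2}$ and a constant step size, this is the feature-learning parametrization of \cite{yanghu}. We will use only the following structure.

\begin{definition}[Network functional]\label{def net}
Let $K\ge2$ and $N\le Kd$. A $C^3$ map $\phi$ between Euclidean spaces is \emph{tame} if $\|\phi(0)\|\le K\sqrt d$ and, at every point,
\[
\|D^m\phi[y_1,\dots,y_m]\|\le K\|y_1\|\,\|y_2\|_\infty\cdots\|y_m\|_\infty,\qquad m=1,2,3 .
\]
A \emph{$(K,T)$-network functional} is a function $F(W)=d^{-1/2}\psi(x_1,\dots,x_T)$, where
\[
x_t=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}\phi_t(x_1,\dots,x_{t-1})\in\R^{N+d},
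\]
and the maps $\phi_t$ and the real-valued map $\psi$ are tame. The map $\phi_1$ is a constant.
\end{definition}

Coordinatewise activations with three bounded derivatives are tame, for a suitable $K$. So is any map $x\mapsto\sqrt d\,G(x/\sqrt d)$ for which the first three derivatives of $G$ are bounded in operator norm. Hence the cross-entropy loss of \eqref{resnet} on one example is a network functional with $T=2L+2$. The second class also contains RMS normalization with a positive stabilizer. It contains attention with boundedly many heads and tokens and scores scaled by $1/d$, once its input is smoothly cut off outside a large ball. Training and test losses are \emph{averages} of network functionals, over arbitrarily many examples.

\begin{definition}[Pruning]
Given $V,W\in\R^{N\times d}$ and thresholds $\tau_i\ge0$, the matrix $\Pi(V,W)$ has entries
\[
\Pi(V,W)_{ik}=V_{ik}\,1\{|W_{ik}|>\tau_i\|w_i\|/\sqrt d\}.
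\]
\end{definition}

Here $W$ is the trained network, which selects the mask, and $V$ receives the mask. Magnitude pruning is the case $V=W$. A lottery ticket is the case where $V$ is the initialization or an early iterate. The freedom in $\tau$ covers global, layerwise and neuronwise magnitude thresholds, and $\tau_i=0$ leaves a row unpruned. It also covers Hessian-based pruning \cite{obd} with the Hessian diagonal averaged over each row.

\medskip\noindent{\bf Symmetry of training:} The network \eqref{resnet} satisfies $f_{WO}=f_W$ for every orthogonal $O$. Attention layers and RMS normalization without coordinatewise gains preserve this property. Consequently SGD commutes with $W\mapsto WO$. So do momentum, weight decay, clipping of the gradient norm and the orthogonalized updates of Muon \cite{muon}. If the rows are initialized as independent isotropic Gaussians, at any scales, the whole trajectory therefore has the same law as its rotation by $O$. Any two iterates $V,W$, together with any of the thresholds above, then satisfy
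\begin{equation}\label{iso}
(VO,WO,\tau)\overset{d}{=}(V,W,\tau)\qquad\text{for every orthogonal }O.
\end{equation}
For other optimizers, such as Adam, \eqref{iso} holds once a random rotation is applied after training. This does not change the function being pruned.

\section{Shrinkage and Noise in Pruned Networks}\label{sec law}

For $z\sim\Nn(0,1)$, define the retained density and the retained energy of row $i$ by
\[
\delta_i=\mathbb P(|z|>\tau_i),\qquad \nu_i=\E[z^21\{|z|>\tau_i\}]=\delta_i+\sqrt{2/\pi}\,\tau_ie^{-\tau_i^2/2}.
\]
This defines $\nu$ as a function of $\delta$. The next definition is the counterpart for deep networks of the auxiliary distribution of \cite{li}.

\begin{definition}[Auxiliary network]\label{def aux}
For $g\in\R^d$ let $\xi_i(g)=\ip{v_i}{g}\,1\{|\ip{\hat w_i}{g}|>\tau_i\}$. Define $\bar V\in\R^{N\times d}$ and $\Sigma\in\R^{N\times N}$ by
\begin{equation}\label{mean}
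\bar v_i=\delta_iv_i+(\nu_i-\delta_i)\ip{v_i}{\hat w_i}\hat w_i,\qquad \Sigma=\E_{g\sim\Nn(0,I_d)}[\xi(g)\xi(g)^T]-\bar V\bar V^T.
\end{equation}
The auxiliary network is $\Va=\bar V+Z$, where $Z$ has independent $\Nn(0,\Sigma/d)$ columns.
\end{definition}

Each entry of $\Sigma$ is a Gaussian integral in at most four variables. Our only condition on the weights is
\begin{equation}\label{norm}
\|V\|\le K\qquad\text{and}\qquad\|\diag(\|v_i\|/\|w_i\|)\,W\|\le K.
\end{equation}
For magnitude pruning it reads $\|W\|\le K$. Updates of bounded spectral norm with decoupled weight decay, as in Muon or clipped SGD, maintain such a bound for all time.

\begin{theorem}[Pruning is shrinkage plus noise]\label{thm main}
There are $C,c>0$, depending only on $T$, such that the following hold for every average $\Lc$ of $(K,T)$-network functionals.
\begin{enumerate}
\item[(a)] Let $V,W,\tau$ be deterministic and satisfy \eqref{norm}, and let $O$ be a Haar orthogonal matrix. Then
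\[
\E\,\big|\Lc\big(\Pi(VO,WO)O^T\big)-\E_Z\Lc(\Va)\big|\le CK^Cd^{-c}.
\]
\item[(b)] Let $\Lc$ be invariant under $W\mapsto WO$, let $(V,W,\tau)$ be random and satisfy \eqref{iso}, and let $\mathcal E$ be the event \eqref{norm}. Then
\[
\E\,\Big[1_{\mathcal E}\,\big|\Lc(\Pi(V,W))-\E_Z\Lc(\Va)\big|\Big]\le CK^Cd^{-c}.
\]
\end{enumerate}
Both statements remain true for the network \eqref{resnet} when $\sigma$ is the ReLU.
\end{theorem}

In words, the loss cannot distinguish the pruning error from fresh Gaussian noise, although that error is a deterministic function of the weights. The statement is not perturbative: at constant sparsity, $Z$ is in general of the same order as $W$ in spectral norm. It is uniform over all thresholds, and $K$ may grow as a small power of $d$. Part (a) needs no symmetry of the architecture. For instance, it covers the first layer of the one-hidden-layer network of \cite{li} when the data are presented in a uniformly random basis.

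\subsection{Importance, Sparsity and Lottery Tickets}

The noise in two rows is correlated only through the third and higher powers of the cosines between them. This gives a simpler law when different neurons are nearly orthogonal.

\begin{corollary}\label{cor diag}
Let $\varrho$ be the largest cosine between a vector in ${\rm span}(v_i,w_i)$ and a vector in ${\rm span}(v_l,w_l)$, over $i\ne l$. At an additional cost of $CK^C\sqrt\varrho$, the matrix $\Sigma$ in Theorem \ref{thm main} can be replaced by its diagonal,
\[
\Sigma_{ii}=\nu_i(1-\nu_i)\ip{v_i}{\hat w_i}^2+\delta_i(1-\delta_i)\big(\|v_i\|^2-\ip{v_i}{\hat w_i}^2\big).
\]
If moreover $v_i=w_i/\nu_i$, the auxiliary network becomes $W+Z$, with independent entries $Z_{ik}$ of variance $(\nu_i^{-1}-1)\|w_i\|^2/d$. For an average $\Lc$ of network functionals, its excess loss is
\begin{equation}\label{heat}
\E\Lc(W+Z)-\Lc(W)=\frac12\sum_{i=1}^N\Big(\frac1{\nu_i}-1\Big)\frac{\|w_i\|^2}{d}\int_0^1\sum_{k=1}^d\E\,\frac{\partial^2\Lc}{\partial W_{ik}^2}(W+\sqrt s\,Z)\,ds .
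\end{equation}
\end{corollary}

\noindent{\bf Natural and Hessian-based importance:} In \cite{li}, the true loss increase caused by pruning is called natural importance, and the Hessian diagonal is a proxy for it. Equation \eqref{heat} is the exact relation between the two for rescaled magnitude pruning. Only the diagonal of the Hessian enters, but it must be averaged along the noise path. The prefactor $\nu^{-1}-1$ behaves like $\frac\pi6(1-\delta)^3$ as $\delta\to1$, which accounts for the flat start of pruning curves. As $\delta\to0$ it behaves like $1/(2\delta\log(1/\delta))$.

\smallskip\noindent{\bf Magnitude against random pruning:} For $V=W$, an auxiliary row is
\[
\nu v_i+\sqrt{\nu(1-\nu)/d}\;\|v_i\|\,g_i,\qquad g_i\sim\Nn(0,I_d).
\]
If the mask is instead taken from an independent Gaussian matrix, then $\ip{v_i}{\hat w_i}$ is negligible and we get the same expression with $\delta$ in place of $\nu$. So for incoherent neurons, \emph{magnitude pruning to density $\delta$ has the same loss as random pruning to density $\nu(\delta)$}. For example $\nu(0.5)\approx0.93$, $\nu(0.1)\approx0.44$ and $\nu(0.01)\approx0.08$.

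\smallskip\noindent{\bf What a ticket remembers:} Let $V$ be the initialization. By \eqref{mean}, the mean of an auxiliary row is $\delta_i$ times its initial value plus
\[
(\nu_i-\delta_i)\,\frac{\ip{v_i}{w_i}}{\|w_i\|^2}\;w_i .
\]
Rewinding therefore does not undo training: the mask writes a multiple of the trained row back into the network. The factor $\nu-\delta$ is about $0.43$ at density $0.5$ and $0.34$ at density $0.1$. The term is asymptotically zero for a fresh initialization, and it increases with the correlation between $v_i$ and $w_i$. This agrees with the observations of \cite{frankle,zhou}.

\subsection{Retraining and the Hessian Spectrum}

Consider a row $w$ that reads from the stream, such as a row of $A_l$. Let $H$ be the damped second moment matrix of its input. Layerwise methods \cite{dong,sparsegpt} measure the error of a replacement $v$ by $(v-w)^TH(v-w)$, and refit the surviving weights to minimize it. A rotation of the network sends $(w,H)$ to $(O^Tw,O^THO)$. After training as in Section \ref{sec setup}, this pair is therefore in a uniformly random basis.

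\begin{theorem}[Pruning with retraining]\label{thm obs}
Fix $K$ and $\delta\in(0,1)$, and put $\nu=\nu(\delta)$. Let $\|w\|=1$ and $K^{-1}I\preceq H\preceq KI$, and let $\mu>0$ solve $\tr H(H+\mu I)^{-1}=\delta d$. In a Haar random basis, keep the $\lfloor\delta d\rfloor$ coordinates of $w$ of largest magnitude. Up to terms that tend to zero in probability as $d\to\infty$, the errors before and after refitting are
\[
(1-\nu)^2\,w^THw+\nu(1-\nu)\frac{\tr H}{d}
\qquad\text{and}\qquad
\mu\left[\frac1{w^TH(H+\mu I)^{-1}w}+\frac{\nu-\delta}{\delta(1-\nu)}\right]^{-1}.
\]
\end{theorem}

The relation between $w$ and $H$ is arbitrary, so both may come from the same data. Since $w^TH(H+\mu I)^{-1}w\le1$, the second error is at most $(\nu^{-1}-1)\,\mu\delta/(1-\delta)$. By Jensen's inequality $\mu\delta/(1-\delta)\le\tr H/d$, with equality only for a flat spectrum. Moreover $\mu\delta\le\frac2d\sum_{j>\delta d/2}\lambda_j(H)$, with the eigenvalues in decreasing order. After retraining, the leading $\delta d/2$ eigenvalues thus drop out of the bound.

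\section{Lossless Pruning and the Role of Initialization}\label{sec init}

Under Gaussian initialization, Theorem \ref{thm main} ties the shrinkage and the noise to the single number $\nu(\delta)$, whatever the initial scales of the layers. A block pruned to vanishing density is in effect set to zero. To do better, the initialization has to break the symmetry. We place a few weights so close to the pruning threshold that training decides whether they survive.

\begin{definition}[Switch initialization]\label{def switch}
Let $R\ge1$, $\max(16R^2,\log^2d)\le k\le\sqrt d$ and $t=2R/k$. The entries of $W^0$ are independent. Each is a uniform sign times an independent magnitude, equal to
\[
\begin{cases}k^{-1/2}&\text{with probability }p,\\ t+RU/d,\quad U\sim{\rm Unif}[-1,1],&\text{with probability }k/d,\\ 0&\text{otherwise.}\end{cases}
\]
Here $p\le k/d$ is chosen to make the variance $1/d$. Entries of the second kind are called \emph{switches}.
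\end{definition}

All entries are trained, including the zeros, so the trained matrix is dense.

\begin{theorem}[Lossless pruning]\label{thm switch}
Fix $K$, let $N\le Kd$, and draw $W^0\in\R^{N\times d}$ as above. With probability tending to one, the following holds simultaneously for all $\Delta$ with
\begin{equation}\label{update}
\|\Delta\|_*\le R\qquad\text{and}\qquad\|\Delta\|_\infty\le R/d .
\end{equation}
Let $W=W^0+\Delta$ and $M_{ij}=1\{|W_{ij}|>t\}$. Then every row of $M$ has at most $4k$ ones, and
\[
\|M\odot W-W\|+\|M\odot W^0-W\|\le C_K\,R\,k^{-1/12}.
\]
\end{theorem}

The update $\Delta$ may depend on $W^0$ in any way and may come from any number of steps. Its spectral norm can be as large as $R$, so the bound says that the learned part of the weights is preserved. The next theorem verifies \eqref{update} for gradient descent and shows that the change of initialization costs nothing.

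\begin{theorem}\label{thm train}
Consider \eqref{resnet} with $d\times d$ hidden blocks $A_l,B_l$. Fix the depth, the input and output dimensions, and finite training and test sets of pairs $(x/\sqrt d,y)$. Let $\sigma$ be smooth with bounded derivatives of every positive order, and let the loss be smooth with derivatives of polynomial growth. Initialize $W_{\rm in},W_{\rm out}$ with $\Nn(0,1/d)$ entries, and train all weights by a fixed number of gradient steps of fixed size.

There are $C_1,C_2$ such that the following hold as $d\to\infty$, if the hidden blocks have the switch initialization with $R=\log^{C_1}d$ and $k=\log^{C_2}d$.
\begin{enumerate}
\item[(a)] Let $\Lc$ be the final test loss and $\Lc^{\rm G}$ its value under $\Nn(0,1/d)$ initialization. Then $\E\chi(\Lc)-\E\chi(\Lc^{\rm G})\to0$ for every smooth compactly supported $\chi$.
\item[(b)] Pruning the trained hidden blocks at threshold $t$ leaves at most $4k$ weights per row and changes the test loss by $o(1)$, with probability tending to one. This remains true if the surviving hidden weights are then reset to their initial values.
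\end{enumerate}
\end{theorem}

In words, plain magnitude pruning removes all but a fraction ${\rm polylog}(d)/d$ of the weights and keeps the test loss of the standard dense network. The mask alone stores what the hidden layers have learned.

\section{Conclusion}\label{sec conc}

We showed that pruning a trained residual network is equivalent to shrinking its weights and adding Gaussian noise, computed the gain from a Hessian update, and gave an initialization under which pruning is lossless. These results have limits. The law is expressed through the trained dense weights and does not predict them. Its exponent $c$ is small and depends on the depth. Theorem \ref{thm obs} concerns the layerwise error, and Theorem \ref{thm train} a fixed number of steps. Is there a similar law when the whole masked network is retrained and pruned again, so that the symmetry is lost? How much does pruning gain from the basis selected by Adam, compared with a random one?

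\appendix
\section*{Organization of the Supplementary Material}
\begin{enumerate}
\item Appendix \ref{app main} proves Theorem \ref{thm main}.
\item Appendix \ref{app cons} proves Corollary \ref{cor diag} and Theorem \ref{thm obs}.
\item Appendix \ref{app init} proves Theorems \ref{thm switch} and \ref{thm train}.
\end{enumerate}

\section{Pruning is Shrinkage Plus Noise}\label{app main}

We reveal the columns of $O$ one at a time, and at each step exchange one column of Gaussian noise for the true pruning error. Lemma \ref{lem column} shows that the two have nearly the same conditional covariance. Lemma \ref{lem rank} shows that, to order $1/d$, the network responds only to this covariance. The last $\lambda d$ columns have too little randomness left, and are handled by exchangeability.

In this appendix $C,c>0$ depend only on $T$, and $\lambda\in[d^{-1/4},1/2]$ will be chosen at the end. We write $a\lesssim b$ for $a\le C(K/\lambda)^Cb$. An event is \emph{negligible} if its probability is at most $CK^Ce^{-d^c}$. We assume that $d$ is large, since for bounded $d$ the theorem follows from \eqref{lip} below by increasing $C$.

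\subsection{Technical Background on Functions of Projections}

We use the Brascamp--Lieb inequality on the sphere.

\begin{theorem}[\cite{bcm,bclm}]\label{thm bl}
Let $\theta$ be uniform on a centered sphere in a Euclidean space. Let $P_j$ be orthogonal projections and $c_j>0$, with $\sum_jc_jP_j\preceq I$. For measurable $f_j\ge0$,
\[
\E\prod_jf_j(P_j\theta)^{c_j/2}\le\prod_j\big(\E f_j(P_j\theta)\big)^{c_j/2}.
\]
\end{theorem}

\begin{lemma}\label{lem ridge}
Let each $U_j$ have one or two orthonormal rows, and suppose $\sum_js_j^2U_j^TU_j\preceq\Lambda I$. Let $Y_j$ be a bounded centered function of $U_j\theta$, with $\theta$ as above. For every vector $a$:
\begin{enumerate}
\item[(i)] If $\log\E e^{tY_j}\le\varsigma^2t^2$ for all $t$ and $j$, then $\log\E\exp(\sum_ja_js_jY_j)\le2\Lambda\varsigma^2\|a\|^2$.
\item[(ii)] $\E(\sum_ja_js_jY_j)^2\le2\Lambda\sum_ja_j^2\,\E Y_j^2$.
\item[(iii)] The matrix with entries $|s_js_l|\,\|U_jU_l^T\|_F^2$ has spectral norm at most $2\Lambda$.
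\end{enumerate}
\end{lemma}
\begin{proof}
Discard the indices with $s_j=0$. Theorem \ref{thm bl} with $c_j=s_j^2/\Lambda$ gives
\[
\log\E\exp\Big(\sum_ja_js_jY_j\Big)\le\sum_j\frac{c_j}2\log\E\exp(2a_js_jY_j/c_j).
\]
This proves (i). Replacing $a$ by $ta$ and expanding to second order at $t=0$ proves (ii). The quadratic form in (iii) equals $\|Y\|_F^2$ for $Y=\sum_ja_j|s_j|U_j^TU_j$, and
\[
\|Y\|_F^2=\sum_ja_j|s_j|\tr(U_jYU_j^T)\le\sqrt2\sum_j|a_js_j|\,\|U_jY\|_F\le\sqrt{2\Lambda}\,\|a\|\,\|Y\|_F.\qedhere
\]
\end{proof}

\noindent{\bf The pruning residual:} Put $e(g)=\xi(g)-\bar Vg$. Write $v_i=\alpha_i\hat w_i+\beta_in_i$, where $n_i$ is a unit vector orthogonal to $w_i$. To row $i$ we attach two indices $j=(i,1),(i,2)$, with
\begin{align*}
s_{i1}&=\alpha_i,& U_{i1}&=\hat w_i^T,&\eta_{i1}(z_1)&=z_1(1\{|z_1|>\tau_i\}-\nu_i),\\
s_{i2}&=\beta_i,& U_{i2}&=[\hat w_i\ \ n_i]^T,&\eta_{i2}(z_1,z_2)&=z_2(1\{|z_1|>\tau_i\}-\delta_i).
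\end{align*}
By \eqref{norm}, the matrices with rows $\|v_i\|\hat w_i$ and $\beta_in_i=v_i-\alpha_i\hat w_i$ have norms at most $K$ and $2K$. Hence
\begin{equation}\label{frame}
e_i(g)=\sum_{b=1}^2s_{ib}\,\eta_{ib}(U_{ib}g),\qquad \sum_js_j^2U_j^TU_j\preceq5K^2I,\qquad\|\bar V\|\le2K.
\end{equation}
Each $\eta_j$ is odd, satisfies $|\eta_j(z)|\le\|z\|$, and is orthogonal to linear functions under the standard Gaussian measure. Thus $\Sigma=\E[e(g)e(g)^T]$, and the Hermite expansion of $\eta_j$ starts at degree three. Let $h_{jm}$ be its coefficient tensor of degree $m$, normalized so that $\sum_m\|h_{jm}\|^2=\E\eta_j^2\le1$. With $\rho_{jl}=U_jU_l^T$, Mehler's formula reads
\begin{equation}\label{mehler}
\E\,\eta_j(U_jg)\eta_l(U_lg)=\sum_{m\ge3}\ip{h_{jm}}{\rho_{jl}^{\otimes m}h_{lm}} .
\end{equation}
This is at most $\|\rho_{jl}\|^3$ in absolute value, so Lemma \ref{lem ridge}(iii) gives $\|\Sigma\|\le20K^2$.

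We also need a Lipschitz approximation. For $\epsilon\in(0,1)$, obtain $\eta_j^\epsilon$ by clipping the linear factor of $\eta_j$ to $[-1/\epsilon,1/\epsilon]$ and replacing the indicator by a ramp of width $\epsilon$ in $|z_1|$. Then $\eta_j^\epsilon$ is odd and $C\epsilon^{-2}$-Lipschitz. Suppose that $z$ and $z'$ have bounded fourth moments and that their first coordinates have bounded densities. Then, uniformly in the thresholds,
\begin{equation}\label{smooth}
\E|\eta_j(z)-\eta_j^\epsilon(z)|^2\le C\epsilon^{1/2},\qquad
\E|\eta_j(z)-\eta_j(z')|^2\le C\zeta^{2/9}\quad\text{if }\ \E\|z-z'\|^2\le\zeta^2<1.
\end{equation}
The first bound is Cauchy--Schwarz on the event where the two functions differ. The second follows from it with $\epsilon=\zeta^{4/9}$.

\subsection{The Law of One Column}

Call a centered random vector $\omega\in\R^{N+d}$ \emph{regular} if, for all vectors $a$ and matrices $Q$,
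\begin{equation}\label{regular}
\|\ip a\omega\|_{\psi_2}\lesssim\|a\|\qquad\text{and}\qquad\E\,|\omega^TQ\omega-\E\,\omega^TQ\omega|\lesssim d^{4/9}\|Q\|_F .
\end{equation}
Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm. Regularity is preserved by linear maps of norm $\lesssim1$.

Call an orthogonal projection $P$ of rank $n\ge\lambda d$ \emph{good} if
\[
\|\tfrac dnU_jPU_l^T-\rho_{jl}\|\le d^{-1/4}\qquad\text{for all }j,l.
\]
For uniformly random $P$, a fixed unit vector $u$ and $t\le1$, the Johnson--Lindenstrauss bound is $\mathbb P(|\frac dn\|Pu\|^2-1|>t)\le2e^{-cnt^2}$. Since $n\ge d^{3/4}$, polarization and a union bound show that $P$ is good outside a negligible event.

\begin{lemma}\label{lem column}
Let $P$ be good, and let $\theta$ be uniform on the sphere of radius $\sqrt d$ in its range. Then $\omega=(\theta,e(\theta))$ is regular, and
\[
\big\|\E\,\omega\omega^T-\diag(\tfrac dnP,\Sigma)\big\|\lesssim d^{-1/36}.
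\]
\end{lemma}
\begin{proof}
Put $\Gamma_j=\frac dnU_jPU_j^T$ and $U_j'=\sqrt{d/n}\;\Gamma_j^{-1/2}U_jP$. The rows of $U_j'$ are orthonormal and lie in the range of $P$, and $\sum_js_j^2U_j'^TU_j'\preceq(10K^2/\lambda)I$. So Lemma \ref{lem ridge} applies to the $U_j'$ on that range. Write $\theta=\sqrt d\,g/\|g\|$ with $g\sim\Nn(0,P)$, and set
\[
z_j'=U_j'g,\qquad z_j=U_j\theta=\sqrt{n/d}\;\Gamma_j^{1/2}U_j'\theta=\frac{\sqrt n}{\|g\|}\Gamma_j^{1/2}z_j' .
\]
The vector $z_j'$ is standard Gaussian. The vector $z_j$ has bounded subgaussian norm, and its first coordinate has bounded density. Also $\E\|z_j-z_j'\|^2\le Cd^{-1/2}$.

\smallskip{\bf Step 1: Regularity.} The variables $\eta_j(z_j)$ are centered by oddness, are subgaussian, and are functions of $U_j'\theta$. Lemma \ref{lem ridge}(i) gives the first bound in \eqref{regular} for $e(\theta)$. For $\theta$ it is standard.

Define $\omega^\epsilon$ with $\eta_j^\epsilon$ in place of $\eta_j$. By Lemma \ref{lem ridge}(ii) and \eqref{smooth}, the covariance of $\omega-\omega^\epsilon$ has norm $\lesssim\epsilon^{1/2}$. Expanding $Q$ in singular vectors and using Cauchy--Schwarz,
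\[
\E\,|\omega^TQ\omega-(\omega^\epsilon)^TQ\omega^\epsilon|\lesssim\epsilon^{1/4}\|Q\|_*\lesssim\epsilon^{1/4}\sqrt d\,\|Q\|_F.
\]
By \eqref{frame}, the map $\theta\mapsto\omega^\epsilon$ is $CK\epsilon^{-2}$-Lipschitz. The Poincar\'e inequality on the sphere gives
\[
{\rm Var}\big((\omega^\epsilon)^TQ\omega^\epsilon\big)\lesssim\epsilon^{-4}\,\E\|(Q+Q^T)\omega^\epsilon\|^2\lesssim\epsilon^{-4}\|Q\|_F^2 .
\]
The choice $\epsilon=d^{-2/9}$ proves the second bound in \eqref{regular}.

\smallskip{\bf Step 2: Passing to Gaussians.} Let $e_i'=\sum_bs_{ib}\eta_{ib}(z_{ib}')$. Given $\|g\|$, the difference $\eta_j(z_j)-\eta_j(z_j')$ is an odd function of $U_j'\theta$. Apply Lemma \ref{lem ridge}(ii), average over $\|g\|$, and use \eqref{smooth}. This shows that the covariance of $e(\theta)-e'$ has norm $\lesssim d^{-1/18}$. The covariance of $\theta-\sqrt{d/n}\,g$ has norm $\lesssim1/d$. So, at a cost $\lesssim d^{-1/36}$, we may compute the covariance of $(\sqrt{d/n}\,g,e')$ instead. Its first block is $\frac dnP$. Its off-diagonal block is zero, because $\eta_j$ is orthogonal to linear functions.

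\smallskip{\bf Step 3: The covariance of $e'$.} This is given by \eqref{mehler} with $\rho_{jl}'=U_j'U_l'^T$ in place of $\rho_{jl}$. Goodness gives $\|\rho_{jl}'-\rho_{jl}\|\le\zeta:=Cd^{-1/4}$. Let $r=\max(\|\rho_{jl}\|,\|\rho_{jl}'\|)\le1$. For $m\ge3$,
\[
\|\rho_{jl}^{\otimes m}-\rho_{jl}'^{\otimes m}\|\le\min(2r^m,m\zeta r^{m-1})\le2r^2\min(1,m\zeta).
\]
Comparing $\eta_j$ with $\eta_j^\epsilon$ for $\epsilon=\zeta^{2/9}$ gives
\[
\sum_m\min(1,m\zeta)\|h_{jm}\|^2\le2\,\E|\eta_j-\eta_j^\epsilon|^2+2\zeta\,\E\|\nabla\eta_j^\epsilon\|^2\le C\zeta^{1/9}.
\]
By Cauchy--Schwarz, the two values of \eqref{mehler} differ by at most $C\zeta^{1/9}(\|\rho_{jl}\|_F^2+\|\rho_{jl}'\|_F^2)$. Lemma \ref{lem ridge}(iii), for the $U_j$ and for the $U_j'$, yields $\|\E\,e'e'^T-\Sigma\|\lesssim d^{-1/36}$.
\end{proof}

\subsection{The Response of a Network to a Rank-One Change}

Fix a network functional $F$. For a weight matrix $X$, let $\bX$ be block diagonal with $T$ copies of the symmetric matrix in Definition \ref{def net}. Stacking the $x_t$ and the $\phi_t$, the forward pass becomes $x=\bX\phi(x)$. Since $\phi_t$ depends only on earlier blocks, forward substitution shows that
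\begin{equation}\label{stab}
y=\bX(\phi(z+y)-\phi(z))+r\quad\Longrightarrow\quad\|y\|\le T(1+K\|X\|)^T\|r\| .
\end{equation}
Taking $z=0$ gives $\|\phi(x)\|\le CK^C(1+\|X\|)^C\sqrt d$. Comparing the forward passes at two matrices $X'$ and $X$ gives
\begin{equation}\label{lip}
\begin{split}
|F(X')-F(X)|&\le CK^C(1+\|X'\|)^T\,d^{-1/2}\,\|(\bX'-\bX)\phi(x)\|\\
&\le CK^C(1+\|X\|+\|X'\|)^C\,\|X'-X\| .
\end{split}
\end{equation}

\begin{lemma}\label{lem rank}
Let $X$ be deterministic with $\|X\|\lesssim1$. If $\omega=(u,v)$ and $\tilde\omega=(\tilde u,\tilde v)$ are regular vectors in $\R^N\times\R^d$, then
\[
d\,\big|\E F(X+uv^T/d)-\E F(X+\tilde u\tilde v^T/d)\big|\lesssim\|\E\,\omega\omega^T-\E\,\tilde\omega\tilde\omega^T\|+d^{-1/60}.
\]
\end{lemma}
\begin{proof}
Write $Y\prec a$, or $Y=O_\prec(a)$, if $(\E\|Y\|^q)^{1/q}\lesssim a\log^Cd$ for each fixed $q$, with constants depending also on $q$. Only finitely many $q$ are used. Let $X'=X+uv^T/d$. Then $\bX'=\bX+AB^T$, where each of the $2T$ columns of $A$ and of $B$ is $u/\sqrt d$ or $v/\sqrt d$, padded with zeros. We order these columns by time. Let $x$ and $x+y$ be the forward passes at $X$ and $X'$, and set
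\[
J=D\phi(x),\qquad G=(I-\bX J)^{-1},\qquad p_0=B^T\phi(x),\qquad p=B^T\phi(x+y).
\]
The objects $x,J,G$ are deterministic. The matrix $J$ is strictly block lower triangular, so $\|G\|\lesssim1$.

\smallskip{\bf Step 1: The response is spread out.} By \eqref{regular}, $A,B,p_0\prec1$. We have
\begin{equation}\label{yeq}
y=\bX'(\phi(x+y)-\phi(x))+Ap_0=\bX(\phi(x+y)-\phi(x))+Ap .
\end{equation}
The first form and \eqref{stab} give $y\prec1$, and hence $p\prec1$. Let $\bar y=GAp$, so that $\bar y=\bX J\bar y+Ap$. Every entry of $GA$ is a linear form in $\omega/\sqrt d$ with coefficient norm $\lesssim1$. Therefore $\bar y\prec1$ and $\|\bar y\|_\infty\prec d^{-1/2}$. Subtracting from the second form in \eqref{yeq},
\[
y-\bar y=\bX\big(\phi(x+y)-\phi(x+\bar y)\big)+\bX\big(\phi(x+\bar y)-\phi(x)-J\bar y\big).
\]
By tameness the last term has norm $\lesssim\|\bar y\|\,\|\bar y\|_\infty$. So \eqref{stab} gives $y-\bar y\prec d^{-1/2}$, and in particular $\|y\|_\infty\prec d^{-1/2}$.

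\smallskip{\bf Step 2: Second-order expansion.} By Step 1 and tameness, both the third-order Taylor remainder of $\phi$ and $D^2\phi[y-\bar y,y+\bar y]$ are $O_\prec(1/d)$. Thus
\begin{equation}\label{taylor}
\phi(x+y)-\phi(x)=Jy+\tfrac12D^2\phi[\bar y,\bar y]+O_\prec(1/d),
\end{equation}
and the same expansion holds for $\psi$. Inserting \eqref{taylor} in \eqref{yeq} gives $y=\bar y+\frac12G\bX D^2\phi[\bar y,\bar y]+O_\prec(1/d)$. Define a deterministic vector $b$ and symmetric matrix $Q$ by
\[
b=\sqrt d\,G^T\nabla\psi(x),\qquad z^TQz'=b^T\bX D^2\phi[z,z']+\sqrt d\,D^2\psi[z,z'] .
\]
Then $\|b\|\lesssim\sqrt d$. Tameness gives $\|Qs\|\lesssim\sqrt d$ for every sign vector $s$, and averaging over $s$ gives $\|Q\|_F\lesssim\sqrt d$. With $S=A^TG^TQGA$ and $M=B^TJGA$, we obtain
\begin{equation}\label{expand}
d\,(F(X')-F(X))=b^TAp+\tfrac12p^TSp+O_\prec(d^{-1/2}),\qquad p=p_0+Mp+O_\prec(d^{-1/2}).
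\end{equation}
The $2T\times2T$ matrix $M$ is strictly lower triangular. So $(I-M)^{-1}$ is a fixed polynomial in $M$, and $p=(I-M)^{-1}p_0+O_\prec(d^{-1/2})$.

\smallskip{\bf Step 3: Only the covariance remains.} Each entry of $M$ and $S$ has the form $\omega^TQ'\omega/d$ with $\|Q'\|_F\lesssim\sqrt d$, and hence $\|Q'\|_*\lesssim d$. By \eqref{regular}, such an entry is $\prec1$ and its $L^1$ distance from its mean is $\lesssim d^{-1/18}$. Interpolating between $L^1$ and $L^4$, its $L^2$ distance is $\lesssim d^{-1/54}\log^Cd$. Also $A^Tb\prec1$. So Cauchy--Schwarz lets us replace $M$ and $S$ by their means. With $\Xi=(I-\E M)^{-1}$, the quantity $d\,\E[F(X')-F(X)]$ equals
\[
\E[b^TA\,\Xi p_0]+\tfrac12\,\E[p_0^T\Xi^T(\E S)\,\Xi p_0]
\]
up to an error $\lesssim d^{-1/60}$. This is a fixed polynomial in the entries of $\E M$, $\E S$, $\E[A^Tb\,p_0^T]$ and $\E[p_0p_0^T]$. Each of these entries is $\tr(Q''\,\E\,\omega\omega^T)$ for a matrix $Q''$ with $\|Q''\|_*\lesssim1$ that depends only on $F$ and $X$. The same computation applies to $\tilde\omega$, and the lemma follows.
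\end{proof}

\subsection{Proof of Theorem \ref{thm main}}

\begin{proof}
By Fubini's theorem it suffices to prove (a) for a single network functional $F$. Let $\theta_1,\dots,\theta_d$ be the columns of $\sqrt d\,O$, and let $P_k$ project onto the orthogonal complement of $\theta_1,\dots,\theta_k$. Take $Z$ independent of $O$, and set
\[
X_k=\bar V+\frac1d\sum_{m\le k}e(\theta_m)\theta_m^T+ZP_k,\qquad 0\le k\le d .
\]
The $m$th column of $\Pi(VO,WO)$ is $\xi(\theta_m)/\sqrt d$, and $\sum_m\theta_m\theta_m^T=dI$. Hence
\[
X_0=\Va\qquad\text{and}\qquad X_d=\Pi(VO,WO)O^T.
\]
Given the earlier columns, $\theta_k$ is uniform on the sphere of radius $\sqrt d$ in the range of $P_{k-1}$.

\smallskip{\bf Step 1: Norm bounds.} For unit vectors $a,b$, consider
\[
\sum_{m\le\lceil d/2\rceil}b_m\ip a{e(\theta_m)}\,1\{P_{m-1}\text{ is good}\}.
\]
By Lemma \ref{lem column} with $\lambda=1/2$, the terms are conditionally centered, with subgaussian norms at most $CK^C|b_m|$. A union bound over nets of the two spheres shows that the first $\lceil d/2\rceil$ columns of $E=[e(\theta_1)\cdots e(\theta_d)]/\sqrt d$ form a matrix of norm at most $CK^C$, outside a negligible event. By exchangeability the same holds for the other columns. It holds for $Z$ because $\|\Sigma\|\le20K^2$. So outside a negligible event
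\[
\max_k\|X_k\|\le\|\bar V\|+\|E\|+\|Z\|\le CK^C .
\]
We always have $\|E\|\le\|V\|_F+\|\bar V\|_F$, and $\|Z\|$ has Gaussian tails. So the displayed bound also holds in every fixed $L^q$. By \eqref{lip}, negligible events contribute at most $CK^Cd^{-2}$ to each expectation below.

\smallskip{\bf Step 2: Exchanging one column.} Let $1\le k\le k_0:=\lfloor(1-\lambda)d\rfloor$, and let $e^*\sim\Nn(0,\Sigma)$ be independent of everything else. Since $P_k=P_{k-1}-\theta_k\theta_k^T/d$,
\[
X_k=X_{k-1}+(e(\theta_k)-Z\theta_k)\theta_k^T/d.\qquad\text{Define}\quad X_k^*=X_{k-1}+(e^*-Z\theta_k)\theta_k^T/d .
\]
Given $O$, the vector $Z\theta_k$ is $\Nn(0,\Sigma)$ and independent of $ZP_k$. Passing from $X_{k-1}$ to $X_k^*$ only resamples this vector, so $X_k^*$ has the law of $X_{k-1}$.

Now condition instead on $Z$ and $\theta_1,\dots,\theta_{k-1}$, which fixes $X_{k-1}$. Outside a negligible event, $P_{k-1}$ is good and $\|X_{k-1}\|,\|Z\|\le CK^C$. The vector $(\theta_k,e^*)$ has covariance $\diag(\frac dnP_{k-1},\Sigma)$, where $n=d-k+1$. It is regular, by the Poincar\'e inequality for the product of a sphere and a Gaussian. By Lemma \ref{lem column}, $(\theta_k,e(\theta_k))$ is regular and has the same covariance up to an error $\lesssim d^{-1/36}$. Apply Lemma \ref{lem rank} to the images of these two vectors under $(\theta,e)\mapsto(e-Z\theta,\theta)$. After averaging over the conditioning,
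\begin{equation}\label{onestep}
|\E F(X_k)-\E F(X_{k-1})|=|\E F(X_k)-\E F(X_k^*)|\lesssim d^{-1-1/60}.
\end{equation}

\smallskip{\bf Step 3: The last columns.} We have $X_{k_0}-X_d=YP_{k_0}$ with $Y=\bar V+Z-X_d$. Let $(a_t,h_t)\in\R^N\times\R^d$ be the value of $\phi_t$ in the forward pass at $X_d$. By the first line of \eqref{lip},
\[
|F(X_{k_0})-F(X_d)|\le CK^C(1+\|X_{k_0}\|)^T\,d^{-1/2}\sum_t\big(\|Y\|\,\|P_{k_0}h_t\|+\|P_{k_0}Y^Ta_t\|\big).
\]
The vectors $h_t$ and $Y^Ta_t$ are unchanged when the columns of $O$ are permuted. For any such vector $h$, exchangeability gives $\E\|P_{k_0}h\|^2=(1-k_0/d)\,\E\|h\|^2$. By Cauchy--Schwarz and Step 1, $\E|F(X_{k_0})-F(X_d)|\le CK^C\sqrt\lambda$.

Adding this to the sum of \eqref{onestep} over $k\le k_0$, and taking $\lambda$ to be a small negative power of $d$, we get
\begin{equation}\label{means}
|\E F(X_d)-\E F(X_0)|\le C(K/\lambda)^Cd^{-1/60}+CK^C\sqrt\lambda\le CK^Cd^{-c}.
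\end{equation}

\smallskip{\bf Step 4: Concentration.} Let $\bar F=\E F(X_0)$. The Gaussian Poincar\'e inequality and \eqref{lip} give ${\rm Var}\,F(X_0)\le CK^C/d$. Put $\chi(s)=\sqrt{1+s^2}-1$. Then $\chi(F-\bar F)$ is a $(CK^C,T)$-network functional, with output map $\sqrt d\,\chi(\psi/\sqrt d-\bar F)$. Indeed, each extra factor in the chain rule comes with $d^{-1/2}$, and $d^{-1/2}\|y\|\le CK\|y\|_\infty$. Applying \eqref{means} to this functional gives $\E\chi(F(X_d)-\bar F)\le CK^Cd^{-c}$. Since $|s|\le\chi(s)+\sqrt{2\chi(s)}$, part (a) follows.

\smallskip{\bf Step 5: Part (b) and the ReLU.} By \eqref{iso} we may replace $(V,W)$ by $(VO,WO)$ for an independent Haar matrix $O$. This changes neither $\mathcal E$ nor $\Sigma$, and it multiplies $\Va$ by $O$ in law. So $\E_Z\Lc(\Va)$ is unchanged. Also $\Lc(\Pi(VO,WO))=\Lc(\Pi(VO,WO)O^T)$. Now apply (a) conditionally on $(V,W,\tau)$.

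Finally, replace the ReLU by the $1$-Lipschitz function $\epsilon\log(1+e^{z/\epsilon})$. This changes the loss at $X$ by at most $\epsilon\,CK^C(1+\|X\|)^C$, and gives network functionals with $CK\epsilon^{-2}$ in place of $K$. Use Step 1 and take $\epsilon$ to be a small negative power of $d$.
\end{proof}

\section{Proofs of Corollary \ref{cor diag} and Theorem \ref{thm obs}}\label{app cons}

\subsection{Proof of Corollary \ref{cor diag}}
\begin{proof}
Under the Gaussian measure, $\E\eta_{i1}^2=\nu_i(1-\nu_i)$, $\E\eta_{i2}^2=\delta_i(1-\delta_i)$ and $\E\eta_{i1}\eta_{i2}=0$. This gives $\Sigma_{ii}$. If $j,l$ belong to different rows and $s_js_l\ne0$, then \eqref{mehler} is at most $\varrho\|\rho_{jl}\|_F^2$ in absolute value. By Lemma \ref{lem ridge}(iii), $\Sigma$ is within $20K^2\varrho$ of its diagonal in spectral norm, so their square roots are within $5K\sqrt\varrho$. Generate both noise matrices from the same standard Gaussian matrix and apply the second line of \eqref{lip}, which uses only Lipschitz continuity of the layers. Equation \eqref{heat} follows by differentiating $\E\Lc(W+\sqrt s\,Z)$ in $s$ and integrating by parts in $Z$.
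\end{proof}

\subsection{Proof of Theorem \ref{thm obs}}

We use the anisotropic Marchenko--Pastur law \cite{rubio} in the following form. Let $X\in\R^{d\times s}$ have independent $\Nn(0,\Omega)$ columns, where $s/d\to\delta\in(0,1)$ and the eigenvalues of $\Omega$ are bounded above and away from zero. For deterministic bounded $y$ and fixed $\epsilon>0$,
\[
\epsilon\,y^T(XX^T/s+\epsilon I)^{-1}y-\mu_\epsilon\,y^T(\Omega+\mu_\epsilon I)^{-1}y\to0
\]
in probability, where $\mu_\epsilon>0$ solves $\mu_\epsilon\big(1-\frac1s\tr\Omega(\Omega+\mu_\epsilon I)^{-1}\big)=\epsilon$. The nonzero eigenvalues of $XX^T/s$ stay away from zero with high probability. Letting $\epsilon\to0$ therefore gives
\begin{equation}\label{mp}
{\rm dist}(y,{\rm range}\,X)^2-\mu_0\,y^T(\Omega+\mu_0I)^{-1}y\to0,\qquad\text{where }\ \tr\Omega(\Omega+\mu_0I)^{-1}=s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm obs}]
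Let $s=\lfloor\delta d\rfloor$, and let $\Sc$ be the span of the $s$ retained basis vectors. The error after refitting is ${\rm dist}(H^{1/2}w,H^{1/2}\Sc)^2$. The coordinates of $w$ form a uniform unit vector, so $q=\|P_\Sc w\|^2\to\nu$ by the law of large numbers. We can write
\[
\Sc={\rm span}\big(\sqrt q\,w+\sqrt{1-q}\,n\big)\oplus\mathcal T,
\]
where $n$ is a unit vector orthogonal to $w$, and $\mathcal T$ is orthogonal to both. The law of $\Sc$ is invariant under orthogonal maps that fix $w$. Hence $(n,\mathcal T)$ is uniformly distributed and independent of $q$. The pruned vector is $P_\Sc w=qw+\sqrt{q(1-q)}\,n$. Since $n^THw\to0$ and $n^THn-\tr H/d\to0$, the first formula follows.

For the second formula, let $G\in\R^{d\times s}$ be standard Gaussian, and put
\[
A=I+(a-1)ww^T,\qquad a^2=\frac{\nu(1-\delta)}{\delta(1-\nu)} .
\]
The range of $G$ has a decomposition as above, with a parameter $q_0\to\delta$. Applying $A$ preserves $(n,\mathcal T)$ and changes the parameter to $a^2q_0/(a^2q_0+1-q_0)\to\nu$. We can thus couple $\Sc$ with the range of $AG$ so that their projections differ by $o(1)$ in spectral norm. As $H$ is well conditioned, this changes the error by $o(1)$.

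Apply \eqref{mp} with $y=H^{1/2}w$ and $X=H^{1/2}AG$, for which $\Omega=H+(a^2-1)yy^T$. A rank-one change moves the trace in \eqref{mp} by at most one, so $\mu_0-\mu\to0$. By the Sherman--Morrison formula,
\[
\frac1{y^T(\Omega+\mu I)^{-1}y}=\frac1{w^TH(H+\mu I)^{-1}w}+a^2-1,\qquad a^2-1=\frac{\nu-\delta}{\delta(1-\nu)}.\qedhere
\]
\end{proof}

\section{Proofs for the Switch Initialization}\label{app init}

\subsection{Proof of Theorem \ref{thm switch}}

Here constants depend only on $K$. We use the following consequence of \cite{bvh}. Suppose an $N\times d$ matrix has independent centered entries bounded by one, and that the variances in each row and each column sum to at most $Ck$, where $k\ge\log^2d$. Then its norm is at most $C'\sqrt k$, both in expectation and with probability tending to one.

\begin{proof}
{\bf Step 1: Reduction to the switches.} Let $A$ be the $0/1$ matrix of switch positions, and let $S$ carry their signs. With probability tending to one, $W^0$ has at most $4k$ nonzeros per row and $Ck$ per column, and
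\[
\|S\|\le C\sqrt k,\qquad\|A-\tfrac kd\one\one^T\|\le C\sqrt k .
\]
Put $\gamma=d\Delta/R$, so that $\|\gamma\|_\infty\le1$ and $\|\gamma\|_*\le d$. Since $R/d<t$ and $k^{-1/2}\ge2t$, the zeros of $W^0$ are pruned and its entries of magnitude $k^{-1/2}$ survive. This proves the claim on sparsity.

A switch survives exactly when $U_{ij}+S_{ij}\gamma_{ij}>0$. With $U_{ij}'=S_{ij}U_{ij}$, which is again uniform on $[-1,1]$, we have
\[
S_{ij}M_{ij}=\tfrac12S_{ij}+\tfrac12\sign(U_{ij}'+\gamma_{ij}),
\]
where $\sign(0)$ may take either value $\pm1$. Any matrix supported on the support of $W^0$, with entries at most $2R/d$ in absolute value, has norm at most $CRk/d\le CR/k$. Also $t\|S\|\le CR/\sqrt k$. So both $M\odot W-W$ and $M\odot W^0-W$ are within $CR/\sqrt k$ of
\[
Y=\frac Rk\,A\odot\sign(U'+\gamma)-\Delta .
\]

\smallskip{\bf Step 2: Sign vectors.} Condition on $A$, and fix sign vectors $a,b$. Then
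\begin{equation}\label{cut}
a^TYb=\frac Rk\sum_{A_{ij}=1}a_ib_j\big(\sign(U_{ij}'+\gamma_{ij})-\gamma_{ij}\big)+a^T\big((\tfrac dkA-\one\one^T)\odot\Delta\big)b .
\end{equation}
The last term is at most $\|\frac dkA-\one\one^T\|\,\|\Delta\|_*\le CRd/\sqrt k$.

Let $f_{ij}:\R\to[-1,1]$ be a $(2/\epsilon)$-Lipschitz majorant of $a_ib_j\sign(\cdot)$, with $f_{ij}(0)=1$, that agrees with it outside an interval of length $\epsilon$. For each fixed $\gamma$ we have $\E f_{ij}(U_{ij}'+\gamma_{ij})\le a_ib_j\gamma_{ij}+\epsilon$. Let $\Theta$ be a matrix of independent signs. Symmetrization and the contraction principle give
\[
\E\sup_\gamma\sum_{A_{ij}=1}\big(f_{ij}(U_{ij}'+\gamma_{ij})-\E f_{ij}(U_{ij}'+\gamma_{ij})\big)\le\frac4\epsilon\,\E\sup_{\|\gamma\|_*\le d}\ip{\Theta\odot A}\gamma\le\frac{Cd\sqrt k}\epsilon .
\]
There are at most $Ckd$ switches. By the bounded differences inequality, the supremum exceeds its mean by more than $Cd\sqrt k$ with probability at most $e^{-d}2^{-N-d}$. Take a union bound over $a,b$ and set $\epsilon=k^{-1/4}$. With probability at least $1-e^{-d}$, \eqref{cut} is at most $CRdk^{-1/4}$ for all sign vectors and all admissible $\Delta$.

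\smallskip{\bf Step 3: Unit vectors.} Let $a,b$ be unit vectors and $\ell\ge1$. Split $a=a'+a''$, where $a''$ contains the entries of magnitude above $\ell/\sqrt d$. Then $\|a''\|_1\le\sqrt d/\ell$. Split $b$ in the same way. By Step 2 and bilinearity, $a'^TYb'\le CR\ell^2k^{-1/4}$. Entrywise we have
\[
|Y|\le\frac{2R}d\one\one^T+\frac Rk\big(A-\tfrac kd\one\one^T\big).
\]
So each term containing $a''$ or $b''$ is at most $CR/\ell+CR/\sqrt k$. The choice $\ell=k^{1/12}$ gives $\|Y\|\le CRk^{-1/12}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm train}}

Following \cite{yanghu}, a \emph{program} is a fixed finite list of vectors in $\R^d$, each of one of three kinds:
\begin{itemize}
\item a fresh standard Gaussian vector;
\item $Xy$, $X^Ty$ or $\frac1d\one\one^Ty$, where $y$ is an earlier vector and $X$ is an initial hidden block;
\item a coordinatewise function of earlier vectors that is smooth, with all derivatives of polynomial growth.
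\end{itemize}
Scalars are represented by constant vectors. In \eqref{resnet}, the initial rows of $\sqrt d\,W_{\rm in}$ and $\sqrt d\,W_{\rm out}$ are of the first kind. By induction on the gradient steps, their later values, the activations, and $d$ times the backpropagated gradients are all program vectors. Indeed, each hidden block stays of the form
\begin{equation}\label{lowrank}
X+\frac1d\sum_ru_rv_r^T,
\end{equation}
with a bounded number of program vectors $u_r,v_r$, and multiplication by such a matrix is a sequence of program steps. In particular $\chi(\Lc)$ is the average $\Phi$ of the last vector of a program.

Call a quantity \emph{polylogarithmic} if it is at most $\log^Cd$ in absolute value, outside an event whose probability is smaller than every power of $d$. Here $C$ depends only on the program. The next lemma is a leave-one-out bound of the kind used in \cite{qhan}.

\begin{lemma}\label{lem deloc}
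Suppose the entries of the blocks are independent and bounded by one, and that all but at most one of them are centered with variance at most $1/d$. Then $\|y\|_\infty$ is polylogarithmic for every program vector $y$, uniformly over such laws.
\end{lemma}
\begin{proof}
The blocks have polylogarithmic norm by the matrix Bernstein inequality. We use induction on the length of the program, for all admissible laws at once. Only a step $Xy$ needs an argument, the step $X^Ty$ being symmetric.

Let $X_i$ be the $i$th row of $X$, and mark with a tilde the vectors computed with this row set to zero. They are independent of $X_i$, and the induction hypothesis applies to them. By Bernstein's inequality, $\ip{X_i}{\tilde u}$ is polylogarithmic for every earlier vector $u$. Restoring the row changes $X\tilde u$ in one coordinate, by $\ip{X_i}{\tilde u}$, and changes $X^T\tilde u$ by $\tilde u_iX_i$. Both changes have polylogarithmic Euclidean norm. By the induction hypothesis, every earlier step has a polylogarithmic Lipschitz constant on the range of the two computations. Hence $\|y-\tilde y\|$ is polylogarithmic, and so is
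\[
(Xy)_i=\ip{X_i}{\tilde y}+\ip{X_i}{y-\tilde y}.
\]
A union bound over $i$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm train}]
{\bf Step 1: Proving (b).} The exponents in Lemma \ref{lem deloc} do not depend on $R$ or $k$. By \eqref{lowrank}, the stacked update of the hidden blocks satisfies \eqref{update} with high probability, once $C_1$ is large. By Theorem \ref{thm switch}, both masked networks are within $CRk^{-1/12}$ of the trained one in spectral norm. All weight matrices have polylogarithmic norm, so the test loss has a polylogarithmic Lipschitz constant within unit distance of the trained weights. Taking $C_2$ large proves (b).

\smallskip{\bf Step 2: A derivative bound.} Fix one entry of one block at a value $\epsilon\in[-1,1]$, and let the others be centered and as in Lemma \ref{lem deloc}. Stack the program vectors into $x(\epsilon)$. Differentiating the program $m\le3$ times in $\epsilon$ gives
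\[
x^{(m)}=Jx^{(m)}+r_m,
\]
where the Jacobian $J$ is strictly block lower triangular with polylogarithmic norm. At a matrix step, the block of $r_m$ has at most one nonzero entry, which is $m$ times an entry of $x^{(m-1)}$. At a coordinatewise step, it is a sum of entrywise products of at least two derivatives of orders between $1$ and $m-1$, with polylogarithmic coefficients. By induction on $m$, both $\|r_m\|_1$ and $\|x^{(m)}\|$ are polylogarithmic.

Let $\one_*$ be $\one$ placed in the last block. Then $\Phi'''(\epsilon)=\frac1d\ip{(I-J)^{-T}\one_*}{r_3}$. The blocks of $(I-J)^{-T}\one_*$ are computed by backpropagation, so they are vectors of a longer program. By Lemma \ref{lem deloc} their entries are polylogarithmic. On the exceptional event, all quantities are bounded by a polynomial in $d$ and the Gaussian vectors. Therefore
\[
\sup_{|\epsilon|\le1}\E|\Phi'''(\epsilon)|\le d^{-1}\log^Cd .
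\]

\smallskip{\bf Step 3: Proving (a).} Clip the Gaussian entries of the hidden blocks to $[-1,1]$. This changes their variance and $\E\Phi$ by exponentially small amounts. Replace the $2Ld^2$ entries one at a time by those of the switch initialization. The means agree, the variances agree up to the exponentially small error, and the third absolute moments are at most $Ck^{-1/2}/d$. By Taylor's theorem with integral remainder and Step 2, the total change in $\E\Phi$ is at most $k^{-1/2}\log^Cd$. This tends to zero when $C_2$ is large.
\end{proof}

\end{document}
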